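\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bF}{\mathbf{F}}
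\newcommand{\exc}[1]{[\![#1]\!]}

\title{Entanglement in Graphon Quantum Filtering Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the graphon limit of a system of continuously observed quantum particles determines the entanglement of its conditional state. The particles are finite-dimensional, start in a pure product state, and are observed with perfect efficiency for a finite time. For every coupling matrix with bounded absolute row sums, we compute the entanglement entropy across any cut, with an error of optimal order. The formula involves only a spectral function of the cut matrix and a coefficient $\kappa_t$ obtained from two independent one-particle filters. For a H\"older graphon $w$ and a cut into two intervals, the mean entropy is bounded when the values of $w$ are used as weights. When they are used as edge probabilities, it equals $\log N$ times the integral of $w(1-w)\kappa_t$ across the cut, up to a bounded error. For any graphon, this is the largest coefficient of $\log N$ among graph sequences converging to it, and every smaller nonnegative value occurs.
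\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

A mean-field limit replaces the state of many weakly coupled quantum particles by a product of one-particle states. When the particles are continuously observed, the state is conditioned on the measurement records, and the factors are independent quantum filters. This approximation concerns finitely many particles at a time. It does not say how strongly one macroscopic part of the system is entangled with the rest.

Consider $N$ particles with state space $\HH=\mathbb C^n$, coupled through a real symmetric matrix $J$. Under homodyne detection with perfect efficiency, their conditional state solves the Belavkin equation
\begin{equation}\label{eq:N}
\begin{aligned}
\dd\boldsymbol\rho_t&=-\ii[\mathbf H^N,\boldsymbol\rho_t]\dd t+\sum_i\mathcal D_i(\boldsymbol\rho_t)\dd t+\sum_i\mathcal K_i(\boldsymbol\rho_t)\dd W^i_t,\\
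\mathbf H^N&=\sum_i\tilde H_i+\sum_{i<j}J_{ij}A_{ij},\qquad \boldsymbol\rho_0=|\psi_0\rangle\langle\psi_0|^{\otimes N}.
\end{aligned}
\end{equation}
Here $\mathcal D(\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$ and $\mathcal K(\rho)=L\rho+\rho L^\dagger-\tr((L+L^\dagger)\rho)\rho$. Subscripts indicate the particles on which $\tilde H$, $A$ and $L$ act, and the $W^i$ are independent Wiener processes. For dense graphs converging to a graphon $w$ on $I=[0,1]$, Amini, Amini, Chalal and Guo \cite{AACG} introduced the limiting system
\begin{equation}\label{eq:graphon}
\dd\gamma_{t,u}=-\ii\Big[\tilde H+\int_I w(u,v)A^{\EE[\gamma_{t,v}]}\dd v,\gamma_{t,u}\Big]\dd t+\mathcal D(\gamma_{t,u})\dd t+\mathcal K(\gamma_{t,u})\dd W^u_t,\qquad u\in I .
\end{equation}
They consider two ways of building the couplings $J=\xi/N$. The entry $\xi_{ij}$ is either a value of the kernel or a Bernoulli variable with that mean. System \eqref{eq:graphon} is the same in both cases.

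The state $\boldsymbol\rho_t$ is pure, so its entanglement across a cut $B\subset[N]$ is measured by the random variable
\[
S_B(t):=-\tr(\rho_{t,B}\log\rho_{t,B}),\qquad \rho_{t,B}:=\tr_{B^c}\boldsymbol\rho_t .
\]
Do the two constructions produce the same entanglement? More generally, can $S_B(t)$ be computed from the limiting filters, and what must be known about the graph besides its graphon?

\paragraph*{Primary contributions.}
Our first result holds for arbitrary weighted graphs, dense or sparse. Suppose that $\sum_j|J_{ij}|\le R$ and $\sum_jJ_{ij}^2\le\delta$ for all $i$, where $\delta\ge1/N$. For a regular graph of degree $d$ with couplings $1/d$, one has $\delta=1/d$. Let $J_B=(J_{ij})_{i\in B,j\notin B}$ be the cut matrix. Theorem~\ref{thm:main} states that, for $t\le T$,
\begin{equation}\label{eq:intro}
\EE\Big|S_B(t)-\sum_{i\in B,\,j\notin B}\omega_{ij}\,\kappa_{ij}(t)\Big|\le CN\delta,
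\qquad \omega_{ij}:=-J_{ij}\big(J_B\log(J_B^{\mathsf T}J_B)\big)_{ij}.
\end{equation}
The weights $\omega_{ij}$ depend only on the graph. Their sum is $-\sum_k\sigma_k^2\log\sigma_k^2$, where the $\sigma_k$ are the singular values of $J_B$. The coefficient $\kappa_{ij}(t)$ is an explicit expectation over two independent mean-field filters. The main term can be of order $N\delta\log(1/\delta)$, and the order $N\delta$ of the error cannot be improved in general. For dense graphs the error is bounded.

We then compare the two constructions. Let $B=\{i\le bN\}$, let $\kappa^w_t(u,v)$ be the coefficient computed from \eqref{eq:graphon}, and set
\[
\mathcal E_t(w):=\int_0^b\!\!\int_b^1w(u,v)\big(1-w(u,v)\big)\kappa_t^w(u,v)\,\dd v\,\dd u .
\]
For H\"older continuous $w$, Theorem~\ref{thm:sampled} gives, with errors measured in $L^1$,
\[
S_B(t)=O(1)\quad\text{(weighted graph)},\qquad
S_B(t)=\mathcal E_t(w)\log N+O(1)\quad\text{(Bernoulli graph)}.
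\]
The same theorem treats edge probabilities $pw$ with $Np\ge\log N$. For an arbitrary graphon, Theorem~\ref{thm:range} shows that the possible limits of $\EE[S_B(t)]/\log N$, along graph sequences converging to $w$ in cut norm, fill exactly the interval $[0,\mathcal E_t(w)]$. So whenever $\kappa^w_t>0$, the graphon determines this limit if and only if it takes only the values $0$ and $1$ across the cut.

The proof of \eqref{eq:intro} does not approximate the many-body state in norm. The number of excited particles can be of order $N\delta$, which diverges for sparse graphs. We show instead that the state satisfies the linear relations that characterize a Gaussian state of pairs, up to a remainder whose \emph{trace norm} is $O(N\delta)$. Such a remainder changes the entropy by $O(N\delta)$, with no logarithmic loss. A commutator estimate from complex interpolation then separates the graph from the measurement records.

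\paragraph*{Related literature.}
Propagation of chaos for \eqref{eq:N} on the complete graph is due to Kolokoltsov \cite{Kol21,Kol22}, and block graphons are treated in \cite{AACG}. On the complete graph, Guo \cite{Guo} has since covered mixed states and inefficient detection. Kar \cite{Kar} has proved a central limit theorem there and identified the two-particle correlations. These results concern fixed marginals and empirical means. Our starting point is the view of the unnormalized filter as a vector in a tensor product that includes the records, which is used in \cite{Kar}. The excitation estimates of Section~\ref{sec:particles} follow Pickl's counting method \cite{Pickl}.

For closed spin systems, Tindall et al.\ \cite{Tindall} showed that dense Erd\H os--R\'enyi graphs and the complete graph have the same limiting free energy density. Searle and Tindall \cite{Searle} developed an equilibrium graphon formalism and noted that it does not give access to the entanglement entropy. Both papers study ground-state entanglement numerically. Spin-wave approximations for entanglement dynamics were developed in \cite{Lerose} and, along quantum trajectories, in \cite{Li}. For recent bounds on ground-state entanglement in long-range systems, see \cite{KK}.

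The closest antecedent of \eqref{eq:intro} is due to Matera, Rossignoli and Canosa \cite{Matera}. They approximate the entropy of a weakly correlated \emph{Gaussian} state by a function of the singular values of its correlations across the cut. Our states are not Gaussian. We compare them with Gaussian states by the relative entropy argument of \cite{EW,GPB}. The commutator estimate is that of Rochberg and Weiss \cite{RW}; see \cite{Kalton} for Schatten classes. To our knowledge, \eqref{eq:intro} and its graphon consequences are new even without measurement, that is, for $L=0$.

\paragraph*{Organization.}
Section~\ref{sec:pre} defines $\kappa$ and collects matrix inequalities. Section~\ref{sec:particles} gives estimates for the $N$-particle system. Section~\ref{sec:general} proves \eqref{eq:intro}, and Section~\ref{sec:graphon} passes to graphon limits. Section~\ref{sec:app} works out a qubit example, and Section~\ref{sec:conc} lists open questions. The appendices contain the Gaussian comparison and the commutator estimate.

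\paragraph*{Some notations and facts.}
We fix $T>0$, a unit vector $\psi_0\in\HH=\mathbb C^n$ with $n\geq2$, and operators $\tilde H=\tilde H^\dagger$ and $L$ on $\HH$. We also fix a self-adjoint operator $A$ on $\HH\otimes\HH$ that commutes with the exchange of the factors. We put $A^\rho:=\tr_2(A(\mathbf 1\otimes\rho))$. The coefficients of $A$ in an orthonormal basis of self-adjoint matrices form a real symmetric matrix. Diagonalizing it gives
\begin{equation}\label{eq:A}
A=\sum_{a=1}^{n^2}\lambda_a\,O^a\otimes O^a,\qquad \lambda_a\in\mathbb R,\quad O^a=(O^a)^\dagger,\quad\|O^a\|\le1 .
\end{equation}
The norm of a vector in $\HH^{\otimes k}$ is $|\cdot|$. We write $\|\cdot\|$ for operator norms and for the $L^2$ norm of a random vector. Schatten norms are denoted by $\|\cdot\|_p$, and $\langle M,M'\rangle=\tr(M^\dagger M')$. Unless stated otherwise, constants $C$ depend only on $n,T,\|\tilde H\|,\|A\|,\|L\|$ and the row-sum bound $R\ge1$.

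\section{Preliminaries}\label{sec:pre}

\subsection{Quantum filtering}\label{sec:QF}
We use the linear form of the filtering equation; the facts in this paragraph can be found in \cite{BG}. Fix $t\le T$. Let $H=(H_s)$ be a continuous path of self-adjoint matrices with $\|H_s\|\le\|\tilde H\|+R\|A\|$. Let $Y$ be a Wiener process under a measure $\QQ$, with filtration $(\mathcal F_s)$. The solution of
\[
\dd U_s=\big(-\ii H_s-\tfrac12L^\dagger L\big)U_s\,\dd s+LU_s\,\dd Y_s,\qquad U_0=\mathbf 1,
\]
is invertible, and $U_{t,s}:=U_tU_s^{-1}$ satisfies
\begin{equation}\label{eq:iso}
\EE_\QQ\big[U_{t,s}^\dagger U_{t,s}\,\big|\,\mathcal F_s\big]=\mathbf 1 .
\end{equation}
Set $\varphi_s=U_s\psi_0$, $\psi_s=\varphi_s/|\varphi_s|$, $\gamma_s=|\psi_s\rangle\langle\psi_s|$ and $g_s=\mathbf 1-\gamma_s$. Under the probability measure $|\varphi_t|^2\QQ$, the process $W_s=Y_s-\int_0^s\tr((L+L^\dagger)\gamma_\tau)\dd\tau$ is a Wiener process, and $\gamma$ solves the Belavkin equation with Hamiltonian $H$ driven by $W$. Its mean $m_s=\EE_\QQ|\varphi_s\rangle\langle\varphi_s|$ solves
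\begin{equation}\label{eq:lindblad}
\dot m_s=-\ii[H_s,m_s]+\mathcal D(m_s),\qquad m_0=|\psi_0\rangle\langle\psi_0| .
\end{equation}

Both $U$ and $U^{-1}$ solve linear equations with bounded coefficients. Define
\[
\Theta:=\sup_{s\le t}\|U_s\|^2\cdot\sup_{s\le t}\|U_s^{-1}\|^2\ \ge1 .
\]
By the Burkholder--Davis--Gundy and Gr\"onwall inequalities,
\begin{equation}\label{eq:moments}
\EE[\Theta^r]\le C(r),\qquad r\ge1,
\end{equation}
under any measure for which $Y$ is a Wiener process plus an adapted drift bounded by $2\|L\|$.

\begin{definition}[Pair amplitude]\label{def:kappa}
Consider two such filters with Hamiltonians $H,H'$ and independent records $Y,Y'$. Their pair amplitude and pair coefficient are
\begin{align*}
k_t&:=(g_t\otimes g'_t)\int_0^t(U_{t,s}\otimes U'_{t,s})\,A\,(U_{t,s}\otimes U'_{t,s})^{-1}\,\psi_t\otimes\psi'_t\ \dd s,\\
\kappa_t[H,H']&:=\EE_\QQ\big[|\varphi_t|^2|\varphi'_t|^2\,|k_t|^2\big].
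\end{align*}
\end{definition}

Up to a phase, $k_t$ is the first-order amplitude for the interaction to move both particles out of their filtered states.

\begin{lemma}\label{lem:kappa}
We have $0\le\kappa_t[H,H']\le t^2\|A\|^2$ and
\begin{equation}\label{eq:kLip}
\big|\kappa_t[H,H']-\kappa_t[\hat H,\hat H']\big|\le C\int_0^t\big(\|H_s-\hat H_s\|+\|H'_s-\hat H'_s\|\big)\dd s .
\end{equation}
Moreover, $t^{-2}\kappa_t[H,H']\to|(g_0\otimes g_0)A\,\psi_0\otimes\psi_0|^2$ as $t\to0$, uniformly in $H,H'$.
\end{lemma}

\begin{proof}
The number $\kappa_t^{1/2}$ is the $L^2(\QQ)$ norm of
\[
(g_t\otimes g'_t)\int_0^t(U_{t,s}\otimes U'_{t,s})A\,\varphi_s\otimes\varphi'_s\,\dd s .
\]
The first bound follows from \eqref{eq:iso}. Since $|\varphi_t|\ge\Theta^{-1}$, this vector is a locally Lipschitz function of the paths of $U^{\pm1}$ and $(U')^{\pm1}$, with a constant polynomial in the variables $\Theta$. Now \eqref{eq:kLip} follows from \eqref{eq:moments} and the identities
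\[
U_s-\hat U_s=-\ii\int_0^sU_{s,\tau}(H_\tau-\hat H_\tau)\hat U_\tau\,\dd\tau,\qquad
U_s^{-1}-\hat U_s^{-1}=U_s^{-1}(\hat U_s-U_s)\hat U_s^{-1}.
\]
The last claim holds because $\sup_{s\le t}\|U_s^{\pm1}-\mathbf 1\|=O(\sqrt t)$ in every $L^r(\QQ)$.
\end{proof}

\subsection{Graphon systems}
A kernel is a bounded symmetric measurable function $w:I^2\to\mathbb R$, and a graphon is a kernel with values in $[0,1]$. The cut norm is $\|w\|_\square=\sup_{I',I''\subset I}|\int_{I'\times I''}w|$. The step kernel $w^J$ of a symmetric $N\times N$ matrix $J$ equals $NJ_{ij}$ on $I_i\times I_j$, where $I_i=(\frac{i-1}N,\frac iN]$.

Let $w$ be a kernel with $\sup_u\int|w(u,v)|\dd v\le R$. The means $m^w_{s,u}$ of \eqref{eq:graphon} solve \eqref{eq:lindblad} with the Hamiltonians
\[
H^w_{s,u}:=\tilde H+\int_Iw(u,v)A^{m^w_{s,v}}\dd v .
\]
The flow of \eqref{eq:lindblad} preserves density matrices and contracts the trace norm. Hence two solutions satisfy
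\begin{equation}\label{eq:mLip}
\|m_s-\hat m_s\|_1\le2\int_0^s\|H_\tau-\hat H_\tau\|\dd\tau .
\end{equation}
In particular, Picard iteration determines $m^w$ uniquely. We define $\kappa^w_t(u,v):=\kappa_t[H^w_{\cdot,u},H^w_{\cdot,v}]$.

\begin{lemma}\label{lem:stab}
For two such kernels $w,\hat w$, let $\Delta(s):=\int_I\|H^{\hat w}_{s,u}-H^w_{s,u}\|\dd u$. Then
\begin{align*}
\|\kappa_t^{\hat w}-\kappa_t^w\|_{L^1}\le C\int_0^t\Delta(s)\dd s
&\le C\int_0^t\!\!\int_I\Big\|\int_I(\hat w-w)(u,v)A^{m^w_{s,v}}\dd v\Big\|\dd u\,\dd s\\
&\le C\|\hat w-w\|_\square .
\end{align*}
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:kLip}. By \eqref{eq:mLip} and the symmetry of $\hat w$,
\[
\Delta(s)\le\int_I\Big\|\int_I(\hat w-w)(u,v)A^{m^w_{s,v}}\dd v\Big\|\dd u+2R\|A\|\int_0^s\Delta(\tau)\dd\tau .
\]
Gr\"onwall's lemma gives the second inequality. For the third, recall that the $L^\infty\to L^1$ norm of a kernel is at most four times its cut norm \cite[Lemma 8.11]{Lovasz}. Apply this to the real and imaginary parts of each matrix entry.
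\end{proof}

\subsection{Entropy of matrices}
Let $M=\sum_k\sigma_ku_kv_k^\dagger$, with $\sigma_k>0$, be the singular value decomposition of a finite-rank operator. With $h(x):=(1+x)\log(1+x)-x\log x$, set
\[
\cH(M):=\sum_kh(\sigma_k^2),\qquad
\Omega(M):=-\sum_k\sigma_k\log(\sigma_k^2)\,u_kv_k^\dagger,\qquad
M^{[z]}:=\sum_k\sigma_k^z\,u_kv_k^\dagger .
\]
The number $h(x)$ is the entropy of a thermal bosonic mode with mean occupation $x$.

\begin{lemma}\label{lem:matrix}
The following inequalities hold.
\begin{itemize}
\item[(i)] $|\cH(M)-\cH(M')|\le2\|M-M'\|_1$.
\item[(ii)] $0\le\cH(M)-\langle M,\Omega(M)\rangle\le\|M\|_2^2+\|M\|_4^4$.
\item[(iii)] $\cH(M)\le\|M\|_2^2\log(1+d)+d^{-1}\rank M$ for all $d>0$.
\item[(iv)] $\|\Omega(M)-M\log d\|_2^2\le d^{-1}\rank M+d\|M\|_4^4$ for all $d>0$.
\item[(v)] $\|\Omega(M)\|_2\le\|M\|_2\log r+1$ if $\|M\|\le1$ and $\rank M\le r$, where $r\ge1$.
\end{itemize}
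\end{lemma}

\begin{proof}
The derivative of $\sigma\mapsto h(\sigma^2)$ is $2\sigma\log(1+\sigma^{-2})\in[0,2]$. So (i) follows from Mirsky's inequality $\sum_k|\sigma_k(M)-\sigma_k(M')|\le\|M-M'\|_1$; see \cite{Bhatia}. Item (ii) is $0\le(1+x)\log(1+x)\le x+x^2$. Item (iii) follows from the tangent line to the concave function $h$ at $1/d$. For (iv), apply $x\log^2x\le1+x^2$ to $x=d\sigma_k^2$. For (v), use $\sigma|\log\sigma^2|\le\sigma\log r+r^{-1/2}$ on $(0,1]$.
\end{proof}

The next lemma is a case of the theorem of Rochberg and Weiss \cite{RW}. Appendix~\ref{sec:appB} recalls the short proof.

\begin{lemma}[Commutator estimate]\label{lem:RW}
Let $M(z)$ be an entire matrix-valued function, bounded on the strip $\frac12\le\Re z\le\frac32$. Suppose that $\|M(z)\|_p^p\le\Lambda$ on the boundary of the strip, where $p=2/\Re z$. Then
\[
\|M(1)\|_2^2\le\Lambda,\qquad\|2M'(1)+\Omega(M(1))\|_2\le8\sqrt\Lambda .
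\]
\end{lemma}

Taking $M(z)=M_1^{[z]}+M_2^{[z]}$ gives, with an absolute constant,
\begin{equation}\label{eq:quasi}
\|\Omega(M_1+M_2)-\Omega(M_1)-\Omega(M_2)\|_2\le C\big(\|M_1\|_2+\|M_2\|_2\big).
\end{equation}

\section{Observed quantum particles on a weighted graph}\label{sec:particles}

\begin{assumption}\label{ass}
The matrix $J$ is real and symmetric, with zero diagonal. For some $R\ge1$ and $\delta\ge1/N$,
\[
\sum_j|J_{ij}|\le R,\qquad\sum_jJ_{ij}^2\le\delta,\qquad i\in[N].
\]
\end{assumption}

This assumption is in force in Sections~\ref{sec:particles} and~\ref{sec:general}. We may suppose $\delta\le R^2$, since the first bound implies the second with $\delta=R^2$. Note also that $\|J\|\le R$ and $\sum_l|J_{il}||J_{lj}|\le\delta$.

Fix $t\le T$, and let $Y^1,\dots,Y^N$ be independent Wiener processes on $[0,t]$ under $\QQ$. Let
\[
\dd\Phi_s=\Big(-\ii\mathbf H^N-\tfrac12\sum_iL_i^\dagger L_i\Big)\Phi_s\dd s+\sum_iL_i\Phi_s\dd Y^i_s,\qquad\Phi_0=\psi_0^{\otimes N}.
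\]
Write $\Phi:=\Phi_t$ and $\Psi:=\Phi/|\Phi|$. As in Section~\ref{sec:QF}, the solution of \eqref{eq:N} is realized under $\PP:=|\Phi|^2\QQ$, with $\boldsymbol\rho_t=|\Psi\rangle\langle\Psi|$.

We compare it with the graphon system of the step kernel $w^J$. Its Hamiltonians and means are constant on each $I_i$, and we denote them by
\[
H_{s,i}=\tilde H+\sum_jJ_{ij}A^{m_{s,j}}\qquad\text{and}\qquad m_{s,i}.
\]
Let $U^i$ be the propagator with Hamiltonian $H_{\cdot,i}$ driven by the record $Y^i$. Let $\varphi_i,\psi_i,g_i,\Theta_i$ be the associated objects at time $t$. For $i\ne j$, let $k_{ij}$ be the pair amplitude of these filters, and let $\kappa_{ij}=\kappa_{ij}(t):=\kappa_t[H_{\cdot,i},H_{\cdot,j}]$.

Under $\bar\PP:=\prod_i|\varphi_i|^2\,\QQ$ the records are independent, and $\kappa_{ij}=\EE_{\bar\PP}|k_{ij}|^2$. We have $|k_{ij}|\le C\Theta_i\Theta_j$. The moment bound \eqref{eq:moments} holds for each $\Theta_i$ under $\QQ$, $\PP$ and $\bar\PP$.

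\subsection{Unitary formulation}
Let $\KK$ be the space of square-integrable $\HH$-valued functions of one Wiener path on $[0,t]$. Then $L^2(\QQ;\HH^{\otimes N})=\KK^{\otimes N}$. An operator \emph{at site $i$} is a bounded operator on the $i$-th factor $\KK$. Let $p_i$ be the projection at site $i$ onto the unit vector $\varphi_i\in\KK$, and let $q_i=\mathbf 1-p_i$.

Let $\KK_s\subset\KK$ be the subspace of $\mathcal F_s$-measurable functions. By \eqref{eq:iso}, multiplication by $U^i_{t,s}$ is an isometry $V_i(s):\KK_s\to\KK$. With $x^a_i(s):=\tr(O^am_{s,i})$, define
\[
X^a_i(s):=V_i(s)\big(O^a-x^a_i(s)\big)V_i(s)^\dagger .
\]
This is a self-adjoint operator at site $i$, with norm at most $2$. Since $V_i(s)^\dagger\varphi_i=U^i_s\psi_0$, we have
\begin{equation}\label{eq:centre}
p_iX_i^a(s)p_i=0,\qquad X^a_i(s)\varphi_i=U^i_{t,s}\big(O^a-x_i^a(s)\big)(U^i_{t,s})^{-1}\varphi_i .
\end{equation}
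Set
\[
\bF_i^a(s):=\sum_jJ_{ij}X^a_j(s),\qquad\cW(s):=\sum_a\lambda_a\sum_{i<j}J_{ij}X^a_i(s)X^a_j(s).
\]
The formula $V_i(s)^\dagger\chi=\EE_\QQ[(U^i_{t,s})^\dagger\chi|\mathcal F_s]$ and the continuity of Brownian martingales show that $s\mapsto X^a_i(s)\chi$ is continuous for bounded $\chi$. By density this holds for all $\chi$. So the Dyson series defines a unitary propagator $\cU(\tau,s)$ on $\KK^{\otimes N}$, with $\ii\partial_\tau\cU(\tau,s)=\cW(\tau)\cU(\tau,s)$.

\begin{lemma}\label{lem:unitary}
Let $\tilde\Phi_s:=\cU(s,0)\,\varphi_1\otimes\dots\otimes\varphi_N$. Then $\Phi=\tilde\Phi_t$, up to a deterministic phase.
\end{lemma}

\begin{proof}
By \eqref{eq:A}, $\mathbf H^N$ differs by a deterministic real scalar from $\sum_iH_{s,i}+\cW^0(s)$, where
\[
\cW^0(s)=\sum_a\lambda_a\sum_{i<j}J_{ij}\big(O^a_i-x^a_i(s)\big)\big(O^a_j-x^a_j(s)\big).
\]
The scalar only contributes a phase, which we drop from now on. Let $\mathbf U_s=\bigotimes_iU^i_s$. It\^o's formula gives $\dd(\mathbf U_s^{-1}\Phi_s)=-\ii\mathbf U_s^{-1}\cW^0(s)\Phi_s\dd s$. On $\KK_s^{\otimes N}$, multiplication by $\mathbf U_t\mathbf U_s^{-1}$ is the isometry $\mathbf V(s)=\bigotimes_iV_i(s)$, and $\mathbf V(s)\cW^0(s)=\cW(s)\mathbf V(s)$. Therefore $\mathbf V(s)\Phi_s$ solves the same integral equation as $\tilde\Phi_s$, with the same initial value. At $s=t$ it equals $\Phi$.
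\end{proof}

For a bounded operator $O$ on $\KK^{\otimes N}$, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
[O,\cU(s',s)]\chi=-\ii\int_s^{s'}\cU(s',\tau)[O,\cW(\tau)]\,\cU(\tau,s)\chi\,\dd\tau .
\end{equation}
If $O$ is at site $i$, then
\begin{equation}\label{eq:comm}
[O,\cW(\tau)]=\sum_a\lambda_a[O,X_i^a(\tau)]\,\bF_i^a(\tau).
\end{equation}

\subsection{Excitation estimates}
For $\chi\in\KK^{\otimes N}$, define
\[
\exc{\chi}:=\sqrt\delta\,\|\chi\|+\max_i\sum_j|J_{ij}|\,\|q_j\chi\| .
\]

\begin{lemma}\label{lem:exc}
For all $i$, $a$, $\chi$ and $0\le s\le s'\le t$, the following hold.
\begin{itemize}
\item[(i)] For every $V\subset[N]$,
\[
\Big\|\sum_{j\in V}J_{ij}X^a_j(s)\chi\Big\|\le C\Big(\sqrt\delta\|\chi\|+\sum_{j\in V}|J_{ij}|\,\|q_j\chi\|\Big).
\]
In particular, $\|\bF^a_i(s)\chi\|\le C\exc\chi$.
\item[(ii)] $\|[O,\cU(s',s)]\chi\|\le C\|O\|\exc\chi$ for every operator $O$ at a single site.
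\item[(iii)] $\|q_i\tilde\Phi_s\|+\exc{\tilde\Phi_s}\le C\sqrt\delta$.
\item[(iv)] $\|q_i\bF^a_i(s)\tilde\Phi_s\|+\exc{\bF^a_i(s)\tilde\Phi_s}\le C\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:centre}, $X_j^a=X_j^aq_j+Z_j$ with $Z_j=q_jX^a_jp_j$. The terms $X_j^aq_j$ are bounded by the triangle inequality. For $j\ne l$, we have
\[
|\langle Z_j\chi,Z_l\chi\rangle|=|\langle Z_l^\dagger\chi,Z_j^\dagger\chi\rangle|\le4\|q_j\chi\|\|q_l\chi\| .
\]
Hence $\|\sum_{j\in V}J_{ij}Z_j\chi\|^2\le4\delta\|\chi\|^2+4(\sum_{j\in V}|J_{ij}|\|q_j\chi\|)^2$.

(ii) Put $\chi_\tau=\cU(\tau,s)\chi$. By \eqref{eq:duhamel}, \eqref{eq:comm} and (i),
\[
\|[O,\cU(s',s)]\chi\|\le C\|O\|\int_s^{s'}\exc{\chi_\tau}\dd\tau .
\]
Taking $O=q_j$ and summing against $|J_{ij}|$ gives $\exc{\chi_{s'}}\le\exc\chi+C\int_s^{s'}\exc{\chi_\tau}\dd\tau$. So $\exc{\chi_\tau}\le C\exc\chi$, and (ii) follows.

(iii) Apply (ii) with $O=q_i$ and $\chi=\tilde\Phi_0$. Here $q_i\tilde\Phi_0=0$ and $\exc{\tilde\Phi_0}=\sqrt\delta$.

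(iv) For $j\ne k$, set $y_{jk}(s)=\|q_jq_k\tilde\Phi_s\|$. We have
\[
[q_jq_k,\cW]=\sum_a\lambda_a\Big(J_{jk}[q_jq_k,X^a_jX^a_k]+[q_j,X^a_j]\sum_{l\ne k}J_{jl}X^a_lq_k+[q_k,X^a_k]\sum_{l\ne j}J_{kl}X^a_lq_j\Big).
\]
So \eqref{eq:duhamel}, (i) and (iii) give
\[
y_{jk}(s)\le C\int_0^s\Big(|J_{jk}|+\delta+\sum_{l\ne k}|J_{jl}|y_{lk}(\tau)+\sum_{l\ne j}|J_{kl}|y_{lj}(\tau)\Big)\dd\tau .
\]
Since $\sum_l|J_{jl}|(|J_{lk}|+\delta)\le(1+R)\delta$, Gr\"onwall's lemma applies to $\max_{j\ne k}y_{jk}/(|J_{jk}|+\delta)$. It yields $y_{jk}\le C(|J_{jk}|+\delta)$. Now separate the term $j=k$ in $\bF_i^a$, and apply (i) to $q_k\tilde\Phi_s$:
\[
\|q_k\bF_i^a(s)\tilde\Phi_s\|\le2|J_{ik}|+C\Big(\delta+\sum_{j\ne k}|J_{ij}|y_{jk}(s)\Big)\le C(|J_{ik}|+\delta).
\]
The claim follows from $J_{ii}=0$, $\sum_k|J_{lk}||J_{ik}|\le\delta$ and $\|\bF^a_i(s)\tilde\Phi_s\|\le C\sqrt\delta$.
\end{proof}

\begin{lemma}\label{lem:records}
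Let $V\subset[N]$ have at most four elements. Let $G$ be a real function of $(Y^i)_{i\in V}$ with $|G|\le\prod_{i\in V}\Theta_i^2$. Then $|\EE_\PP G-\EE_{\bar\PP}G|\le C\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $\Phi'=\prod_{i\in V}p_i\,\Phi$. By Lemma~\ref{lem:exc}(iii), $1-\|\Phi'\|^2=\|\Phi-\Phi'\|^2\le C\delta$. The vector $\Phi'$ is the tensor product of $\bigotimes_{i\in V}\varphi_i$ with a function of the other records. So $\EE_\QQ[G|\Phi'|^2]=\|\Phi'\|^2\EE_{\bar\PP}G$, and the same holds for $G^2$. Finally, by \eqref{eq:moments},
\[
\big|\EE_\QQ[G(|\Phi|^2-|\Phi'|^2)]\big|\le\|\Phi-\Phi'\|\big(\|G\Phi\|+\|G\Phi'\|\big)\le C\sqrt\delta.\qedhere
\]
\end{proof}

\section{Entanglement entropy: General graphs}\label{sec:general}

\subsection{Pair structure of the conditional state}
Complete $e_{i0}:=\psi_i$ to an orthonormal basis $e_{i0},\dots,e_{i,n-1}$ of $\HH$ that depends measurably on $Y^i$. A \emph{mode} is a pair $(i,\alpha)$ with $1\le\alpha\le n-1$. Throughout, $\mu$ denotes a mode at site $i$, and $\nu$ a mode at site $j$. Let $b_\mu:=|e_{i0}\rangle\langle e_\mu|$, acting on particle $i$. For a matrix $K$ indexed by modes, $K_B$ denotes the block with $i\in B$ and $j\notin B$.

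The following estimate is deterministic. It is proved in Appendix~\ref{sec:appA}.

\begin{proposition}\label{prop:static}
Let $\Psi\in\HH^{\otimes N}$ be any unit vector. Define the $b_\mu$ from any orthonormal bases, and put $\cN=\sum_\mu|b_\mu\Psi|^2$. Let $K$ be a complex symmetric matrix and $c$ a complex vector, both indexed by modes. Let $E$ be the matrix with columns
\begin{equation}\label{eq:E}
E_\mu=\Big(b_\mu-c_\mu-\sum_\nu K_{\mu\nu}b_\nu^\dagger\Big)\Psi .
\end{equation}
Then, for every $B\subset[N]$, the entanglement entropy $S_B$ of $\Psi$ satisfies
\[
|S_B-\cH(K_B)|\le C(n)\big(1+\cN+\|K\|_2^2+\|E\|_1\big).
\]
\end{proposition}

For a matrix $M$ indexed by $B\times B^c$, define the random matrix
\[
\cT(M)_{\mu\nu}:=M_{ij}\,\langle e_\mu\otimes e_\nu,k_{ij}\rangle .
\]
For $0\le\alpha\le n-1$, set
\[
f^a_{i\alpha}(s):=\big\langle e_{i\alpha},U^i_{t,s}(O^a-x^a_i(s))(U^i_{t,s})^{-1}\psi_i\big\rangle,\qquad\text{so that}\quad|f^a_{i\alpha}(s)|\le2\Theta_i .
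\]
The scalar $x_i^a$ does not contribute when $\alpha\ge1$. So \eqref{eq:A} gives
\begin{equation}\label{eq:kf}
\langle e_\mu\otimes e_\nu,k_{ij}\rangle=\sum_a\lambda_a\int_0^tf^a_\mu(s)f^a_\nu(s)\,\dd s .
\end{equation}

\begin{proposition}\label{prop:pairs}
For every $B\subset[N]$, we have $\EE_\PP|S_B(t)-\cH(\cT(J_B))|\le CN\delta$.
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:static} to each realization of the records, with
\[
K_{\mu\nu}=-\ii J_{ij}\sum_a\lambda_a\int_0^tf_\mu^af_\nu^a\,\dd s,\qquad
c_\mu=-\ii\sum_jJ_{ij}\sum_a\lambda_a\int_0^tf^a_\mu f^a_{j0}\,\dd s .
\]
Then $K_B=-\ii\cT(J_B)$, and $\EE_\PP\|K\|_2^2\le CN\delta$ by \eqref{eq:moments}. Multiplication by $b_\mu$ is an operator at site $i$, with norm one and $b_\mu p_i=0$. So Lemma~\ref{lem:exc}(iii) gives
\[
\EE_\PP\cN=\sum_\mu\|b_\mu q_i\Phi\|^2\le CN\delta .
\]
Since $N\delta\ge1$, it remains to prove that $\EE_\PP\|E\|_1\le CN\delta$.

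As $b_\mu\tilde\Phi_0=0$, formulas \eqref{eq:duhamel} and \eqref{eq:comm} give
\begin{equation}\label{eq:bPhi}
b_\mu\Phi=-\ii\sum_a\lambda_a\int_0^t\Upsilon^a_\mu(s)\,\dd s,\qquad
\Upsilon^a_\mu(s):=\cU(t,s)\,[b_\mu,X^a_i(s)]\,\bF^a_i(s)\tilde\Phi_s .
\end{equation}
Fix $a$ and $s$, and omit them from the notation. Let $D_j:=f_{j0}+\sum_{\alpha\ge1}f_{j\alpha}b_{j\alpha}^\dagger$. This random matrix has norm at most $C\Theta_j$. By \eqref{eq:centre},
\begin{equation}\label{eq:Xp}
X_jp_j=D_jp_j,\qquad[b_\mu,X_i]p_i=f_\mu p_i .
\end{equation}

\paragraph*{Estimate at site $i$.}
Let $\chi_i:=\cU(t,s)\bF_i\tilde\Phi_s$. Lemma~\ref{lem:exc}(ii) and (iv) give
\[
\|\Upsilon_\mu-[b_\mu,X_i]\chi_i\|\le C\delta,\qquad\|q_i\chi_i\|\le C\delta .
\]
Writing $\chi_i=p_i\chi_i+q_i\chi_i$ and using \eqref{eq:Xp}, we obtain
\[
\Upsilon_\mu=f_\mu\chi_i-f_\mu q_i\chi_i+\varepsilon_\mu,\qquad\|\varepsilon_\mu\|\le C\delta .
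\]

\paragraph*{Estimate at the neighbours of $i$.}
We have $\chi_i=\sum_jJ_{ij}\,\cU(t,s)X_j\tilde\Phi_s$. By Lemma~\ref{lem:exc}(ii) and (iii), the vector $\cU(t,s)X_j\tilde\Phi_s$ is within $C\sqrt\delta$ of $X_jp_j\Phi=D_j\Phi-D_jq_j\Phi$. Since $\Theta_j\geq1$, it follows that
\[
\cU(t,s)X_j\tilde\Phi_s=D_j\Phi+\Theta_jy_j,\qquad\|y_j\|\le C\sqrt\delta .
\]
The vector $y_j$ does not depend on $i$. Combining the two estimates gives
\begin{equation}\label{eq:rem}
\Upsilon_\mu-f_\mu\sum_jJ_{ij}D_j\Phi=\sum_j(J_{ij}f_\mu\Theta_j)\,y_j-f_\mu q_i\chi_i+\varepsilon_\mu .
\end{equation}

\paragraph*{Estimate of the trace norm.}
Let $E^a(s)$ be the random matrix whose columns are \eqref{eq:rem}. By \eqref{eq:bPhi} and the choice of $K$ and $c$, we have $|\Phi|E=-\ii\sum_a\lambda_a\int_0^tE^a(s)\dd s$. Thus
\[
\EE_\PP\|E\|_1\le\sum_a|\lambda_a|\int_0^t\EE_\QQ\big[|\Phi|\,\|E^a(s)\|_1\big]\dd s .
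\]
Suppose a random matrix $M$ has columns $\theta_\mu y$, with scalars $\theta_\mu$ and a single vector $y$. Then $M$ has rank at most one, and the Cauchy--Schwarz inequality gives
\[
\EE_\QQ\big[|\Phi|\,\|M\|_1\big]\le\Big(\EE_\PP\sum_\mu|\theta_\mu|^2\Big)^{1/2}\|y\| .
\]
The first term on the right of \eqref{eq:rem} is a sum of $N$ such matrices, one for each $j$. For each of them, $\EE_\PP\sum_\mu J_{ij}^2|f_\mu|^2\Theta_j^2\le C\delta$ and $\|y_j\|\le C\sqrt\delta$. So each contributes at most $C\delta$. We split the other two terms into their $(n-1)N$ columns, and again each contributes at most $C\delta$. Hence $\EE_\PP\|E\|_1\le CN\delta$.
\end{proof}

\subsection{The entropy formula}
In the notation of Section~\ref{sec:pre}, the edge weights in \eqref{eq:intro} are $\omega_{ij}=J_{ij}\,\Omega(J_B)_{ij}$.

\begin{theorem}[Entropy formula]\label{thm:main}
Under Assumption~\ref{ass}, the solution of \eqref{eq:N} satisfies, for all $t\le T$ and $B\subset[N]$,
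\[
\EE_\PP\Big|S_B(t)-\sum_{i\in B,\,j\notin B}\omega_{ij}\,\kappa_{ij}(t)\Big|\le CN\delta ,
\]
where $C=C(n,T,R,\|\tilde H\|,\|A\|,\|L\|)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:pairs}, it suffices to prove the estimate with $\cH(\cT(J_B))$ in place of $S_B(t)$. We do so in three steps. Sums over pairs run over $i\in B$ and $j\notin B$.

\begin{enumerate}
\item \textit{Schatten bounds:}
We claim that, for $1\le p\le4$ and $2/p\le\Re z\le\frac32$,
\begin{equation}\label{eq:schatten}
\|\cT(J_B^{[z]})\|_p^p\le\Lambda:=C\delta\sum_{l=1}^N\Theta_l^8 .
\end{equation}
By \eqref{eq:kf},
\begin{equation}\label{eq:T}
\cT(M)=\sum_a\lambda_a\int_0^t\mathsf D_1M\,\mathsf D_2^{\mathsf T}\,\dd s .
\end{equation}
Here $\mathsf D_1=\mathsf D_1^a(s)$ has the entry $f^a_\mu(s)$ in position $(\mu,i)$, for each mode $\mu$ at a site $i\in B$, and zeros elsewhere. The matrix $\mathsf D_2$ is defined likewise for $B^c$. The matrices $|\mathsf D_1|$ and $|\mathsf D_2|$ are diagonal, with $l$-th entry at most $C\Theta_l$.

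Put $P_1=J_BJ_B^{\mathsf T}$ and $P_2=J_B^{\mathsf T}J_B$. Their diagonal entries are at most $\delta$. We have $J_B^{[z]}=P_1^{1/(2p)}J_B^{[z-2/p]}P_2^{1/(2p)}$, and the middle factor has norm at most $R$. By H\"older's inequality,
\[
\|\mathsf D_1J_B^{[z]}\mathsf D_2^{\mathsf T}\|_p\le R\,\|\mathsf D_1P_1^{1/(2p)}\|_{2p}\,\|\mathsf D_2P_2^{1/(2p)}\|_{2p}.
\]
The Lieb--Thirring inequality states that $\tr(DXD)^p\le\tr(D^pX^pD^p)$ for $D,X\ge0$ and $p\ge1$; see \cite[Section IX.2]{Bhatia}. For $r=1,2$ it gives
\[
\|\mathsf D_rP_r^{1/(2p)}\|_{2p}^{2p}=\tr\big(|\mathsf D_r|P_r^{1/p}|\mathsf D_r|\big)^p\le\tr\big(|\mathsf D_r|^{2p}P_r\big)\le C\delta\sum_l\Theta_l^8 .
\]
This proves \eqref{eq:schatten}. By \eqref{eq:moments}, $\EE_\PP\Lambda\le CN\delta$.

\item \textit{Separation of the graph from the records:}
Apply Lemma~\ref{lem:RW} to $M(z)=\cT(J_B^{[z]})$, for which $2M'(1)=-\cT(\Omega(J_B))$. We get
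\[
\|\cT(J_B)\|_2^2\le\Lambda,\qquad\|\Omega(\cT(J_B))-\cT(\Omega(J_B))\|_2\le8\sqrt\Lambda .
\]
Also $\|\cT(J_B)\|_4^4\le\Lambda$, by \eqref{eq:schatten}. Since $k_{ij}$ lies in the span of the vectors $e_\mu\otimes e_\nu$,
\[
\langle\cT(J_B),\cT(\Omega(J_B))\rangle=\sum\omega_{ij}|k_{ij}|^2 .
\]
Lemma~\ref{lem:matrix}(ii) now gives
\[
\Big|\cH(\cT(J_B))-\sum\omega_{ij}|k_{ij}|^2\Big|\le10\Lambda .
\]

\item \textit{Averaging over the records:}
Write $J_B=\sum_k\sigma_ku_kv_k^{\mathsf T}$. Since $\sigma^2\log^2(\sigma^2)\le C\sigma$ on $(0,R]$,
\[
\sum_j\Omega(J_B)_{ij}^2\le C\sum_k\sigma_ku_k(i)^2\le C\Big(\sum_k\sigma_k^2u_k(i)^2\Big)^{1/2}\le C\sqrt\delta .
\]
By the Cauchy--Schwarz inequality, $\sum_j|\omega_{ij}|\le C\delta^{3/4}$. In the same way, $\sum_i|\omega_{ij}|\le C\delta^{3/4}$.

Let $G_{ij}=|k_{ij}|^2-\kappa_{ij}$. If $i\ne i'$ and $j\ne j'$, then $\EE_{\bar\PP}[G_{ij}G_{i'j'}]=0$. So Lemma~\ref{lem:records} gives $|\EE_\PP[G_{ij}G_{i'j'}]|\le C\sqrt\delta$. In all other cases this expectation is bounded by $C$. Therefore
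\[
\EE_\PP\Big(\sum\omega_{ij}G_{ij}\Big)^2\le C\sqrt\delta\,(N\delta^{3/4})^2+CN\delta^{3/2}\le C(N\delta)^2 .
\]
\end{enumerate}
The last two steps together prove the theorem.
\end{proof}

\begin{corollary}[Regular graphs]\label{cor:regular}
Let $J=\xi/d$, where $\xi$ is the adjacency matrix of a simple $d$-regular graph. Let $\kappa_t$ be the pair coefficient of the graphon $w\equiv1$. Then, for $t\le T$,
\[
\EE_\PP\Big|S_B(t)+\kappa_t\sum_k\sigma_k(J_B)^2\log\sigma_k(J_B)^2\Big|\le C\frac Nd .
\]
Suppose moreover that any two distinct vertices have at most $c$ common neighbours. If $e(B)$ is the number of edges leaving $B$, then
\[
\EE_\PP\Big|S_B(t)-\kappa_t\,e(B)\frac{\log d}{d^2}\Big|\le C(c)\frac Nd .
\]
\end{corollary}

\begin{proof}
Take $R=1$ and $\delta=1/d$. By uniqueness, all the $m_{s,i}$ equal the solution for $w\equiv1$, so $\kappa_{ij}=\kappa_t$. This gives the first claim. Under the additional hypothesis, $\tr\xi^4\le(1+c)Nd^2$, and hence $\|J_B\|_4^4\le(1+c)N/d^2$. The second claim follows from Lemma~\ref{lem:matrix}(iv) and $\|J_B\|_2^2=e(B)/d^2\le N/d$.
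\end{proof}

The second formula applies, with $c=2$, to hypercubes and to discrete tori of any dimension.

\begin{remark}[Optimality]
Replacing $(J,A)$ by $(J/2,2A)$ does not change \eqref{eq:N}. It multiplies $\kappa_{ij}$ by $4$ and increases the main term of Theorem~\ref{thm:main} by $\log4\cdot\sum J_{ij}^2\kappa_{ij}$. For a regular graph with $\kappa_t>0$, and a cut containing a fixed fraction of the edges, this shift is of order $N\delta$. So the error in Theorem~\ref{thm:main} cannot be replaced by $o(N\delta)$.
\end{remark}

\section{Entanglement entropy: Graphon limits}\label{sec:graphon}

In this section, $b\in(0,1)$ and $t\le T$ are fixed. We take $B=\{i:i\le bN\}$ and put $Q=[0,b]\times[b,1]$. As before, sums over pairs run over $i\in B$ and $j\notin B$.

\subsection{Weighted and Bernoulli graphs}

\begin{theorem}\label{thm:sampled}
Let $w$ be a graphon that is H\"older continuous with exponent $\beta\in(0,1]$. Put $w_{ij}=w(i/N,j/N)$ for $i\ne j$, and $w_{ii}=0$. The constants below may also depend on $w$.
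\begin{itemize}
\item[(i)] If $J_{ij}=w_{ij}/N$, then $\EE_\PP[S_B(t)]\le C$.
\item[(ii)] Let $N\ge3$, $p\in(0,1]$ and $Np\ge\log N$. Let $J=\xi/(Np)$, where the $\xi_{ij}=\xi_{ji}$ are independent Bernoulli variables with means $pw_{ij}$. Then, averaging over the graph and the records,
\[
\EE\Big|S_B(t)-\frac{\log(Np)}{p}\int_Qw\,(1-pw)\,\kappa^w_t\Big|\le\frac Cp .
\]
In particular, for $p=1$ we have $\EE|S_B(t)-\mathcal E_t(w)\log N|\le C$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $\bar J=(w_{ij}/N)$. It satisfies Assumption~\ref{ass} with $R=1$ and $\delta=1/N$. Approximating $w$ by a function with $r\times r$ steps shows that $\bar J_B$ is within $Cr^{-\beta}$, in the norm $\|\cdot\|_2$, of a matrix of rank at most $r$. Hence $\sum_{k>r}\sigma_k(\bar J_B)^2\le Cr^{-2\beta}$, and so $\sigma_k(\bar J_B)^2\le Ck^{-1-2\beta}$. It follows that
\begin{equation}\label{eq:smooth}
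\|\Omega(\bar J_B)\|_2\le C .
\end{equation}
Since $\|\bar J_B\|_2\le1$ and $\kappa_{ij}\le C$, the main term in Theorem~\ref{thm:main} is bounded.

(ii) Put $d=Np$ and $\Xi=J-\bar J$. Below, $O(\cdot)$ denotes a bound in $L^1$, and we note that $N/d=1/p$.

\begin{enumerate}
\item \textit{Degrees:}
Let $\mathcal G$ be the event that all degrees are at most $6d$. Each degree has mean at most $d$. By Chernoff's bound, $\mathcal G^c$ has probability at most $N2^{-6d}\le N^{-3}$. The entropy, the claimed main term and the sum \eqref{eq:sumbar} below are all at most $CN^2$, so $\mathcal G^c$ may be neglected. On $\mathcal G$, Assumption~\ref{ass} holds with $R=6$ and $\delta=6/d$.

\item \textit{Spectrum:}
The entries of $\Xi_B$ are independent and centred, with $|\Xi_{ij}|\le1/d$ and $\EE\,\Xi_{ij}^2\le\EE J_{ij}^2\le1/(Nd)$. Hence $\EE\|\Xi_B\|_2^2\le\EE\|J_B\|_2^2\le N/d$. In the expansion $\|\Xi_B\|_4^4=\sum\Xi_{ij}\Xi_{i'j}\Xi_{i'j'}\Xi_{ij'}$, only terms with $i=i'$ or $j=j'$ have nonzero mean. So $\EE\|\Xi_B\|_4^4\le3N/d^2$. By \eqref{eq:quasi}, \eqref{eq:smooth} and Lemma~\ref{lem:matrix}(iv),
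\[
\EE\|\Omega(J_B)-\Xi_B\log d\|_2^2\le CN/d .
\]
Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality now give, on $\mathcal G$,
\[
S_B(t)=\log d\sum\kappa_{ij}J_{ij}\Xi_{ij}+O(N/d),\qquad J_{ij}\Xi_{ij}=d^{-2}\xi_{ij}(1-pw_{ij}).
\]

\item \textit{Coefficients:}
Let $\bar H_{s,i}$, $\bar m_{s,i}$ and $\bar\kappa_{ij}$ be the deterministic objects associated with $\bar J$. By \eqref{eq:kLip}, the degree bound and Lemma~\ref{lem:stab}, we have on $\mathcal G$
\[
\sum|\kappa_{ij}-\bar\kappa_{ij}|\frac{\xi_{ij}}{d^2}
\le\frac Cd\sum_{i=1}^N\int_0^t\|H_{s,i}-\bar H_{s,i}\|\dd s
\le\frac Cd\sum_{i=1}^N\int_0^t\Big\|\sum_{l=1}^N\Xi_{il}A^{\bar m_{s,l}}\Big\|\dd s .
\]
By independence, the last norm has mean at most $Cd^{-1/2}$. Since $d^{-1/2}\log d$ is bounded, $S_B(t)$ differs by $O(N/d)$ from
\begin{equation}\label{eq:sumbar}
\frac{\log d}{d^2}\sum\bar\kappa_{ij}\,\xi_{ij}(1-pw_{ij}).
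\end{equation}

\item \textit{Limit:}
The standard deviation of \eqref{eq:sumbar} is at most $C\sqrt N d^{-3/2}\log d\le CN/d$. Its mean is
\[
\frac{\log d}{p}\cdot\frac1{N^2}\sum\bar\kappa_{ij}w_{ij}(1-pw_{ij}).
\]
We have $\|w^{\bar J}-w\|_{L^1}\le CN^{-\beta}$. By Lemma~\ref{lem:stab}, the second factor is therefore within $CN^{-\beta}$ of $\int_Qw(1-pw)\kappa^w_t$. Since $N^{-\beta}\log d\le C$, the claim follows.\qedhere
\end{enumerate}
\end{proof}

\subsection{What the graphon determines}

We now drop all regularity. Let $J=\xi^N/N$, where $\xi^N$ is a deterministic symmetric matrix with entries in $[0,1]$ and zero diagonal. We say that $\xi^N$ converges to $w$ if $\|w^J-w\|_\square\to0$.

\begin{theorem}\label{thm:range}
Let $w$ be any graphon.
\begin{itemize}
\item[(i)] If $\xi^N$ converges to $w$, then $\limsup_N\EE_\PP[S_B(t)]/\log N\le\mathcal E_t(w)$.
\item[(ii)] If moreover $\|w^J-w\|_{L^1}\to0$, then $\EE_\PP[S_B(t)]=o(\log N)$.
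\item[(iii)] For every $\theta\in[0,1]$, there are simple graphs $\xi^N$ converging to $w$ such that $S_B(t)/\log N\to\theta\,\mathcal E_t(w)$ in $L^1$.
\end{itemize}
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds with $R=1$ and $\delta=1/N$. If $\xi^N$ converges to $w$, then $\kappa_t^{w^J}\to\kappa^w_t$ in $L^1$ by Lemma~\ref{lem:stab}. Also $w^J\to w$ weakly in $L^2$, because the sequence is bounded and its integrals over rectangles converge.

Given $\varepsilon>0$, choose a graphon $w_\varepsilon$ with $r\times r$ equal steps such that $\|w-w_\varepsilon\|_{L^2}\le\varepsilon$. Let $P=(w_\varepsilon(i/N,j/N)/N)_{i\in B,j\notin B}$. Then $\rank P\le r$ and $\|P\|_2\le1$.

\paragraph*{Upper bounds.}
For unit vectors $u,v$, formula \eqref{eq:T} gives
\[
\|\cT(uv^{\mathsf T})\|_1\le C\Big(\sum_i\Theta_i^2|u(i)|^2\Big)^{1/2}\Big(\sum_j\Theta_j^2|v(j)|^2\Big)^{1/2}.
\]
Hence $\EE_\PP\|\cT(P)\|_1\le C\|P\|_1\le C\sqrt r$. Proposition~\ref{prop:pairs} and Lemma~\ref{lem:matrix}(i) and (iii), with $d=N$, yield
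\[
\EE_\PP[S_B(t)]\le\log(1+N)\sum(J_{ij}-P_{ij})^2\,\EE_\PP|k_{ij}|^2+C\sqrt r .
\]
By Lemma~\ref{lem:records}, $\EE_\PP|k_{ij}|^2\le\kappa_{ij}+CN^{-1/2}$. Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain
\[
\limsup_N\frac{\EE_\PP[S_B(t)]}{\log N}\le\limsup_N\int_Q(w^J-w)^2\kappa_t^w .
\]
This proves (ii). Since $(w^J-w)^2\le w^J(1-2w)+w^2$, weak convergence gives (i).

\paragraph*{Construction.}
Choose integers $\ell=\ell_N\ge1$ such that $d:=N/\ell\to\infty$ and $\log d/\log N\to\theta$. Split $[N]$ into $\lceil d\rceil$ consecutive groups of size $\ell$, the last one possibly smaller. Put no edges inside a group. Independently for each pair of groups, put either all edges between them or none. The probability of the first option is the average of $w$ over the corresponding rectangle.

Write $J=\bar J+\Xi$ with $\bar J=\EE J$. The mesh of the partition tends to zero, so $w^{\bar J}\to w$ in $L^2$. The nonzero eigenvalues of $\Xi$ are those of a symmetric $\lceil d\rceil\times\lceil d\rceil$ matrix with zero diagonal, whose entries above the diagonal are independent, centred and bounded by $1/d$. Hence
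\[
\rank\Xi\le2d,\qquad\EE\|\Xi\|_4^4\le2\lceil d\rceil^3d^{-4}\le16/d .
\]
Fix a realization with $\|\Xi\|_4^4\le16/d$. Then $\|w^\Xi\|_\square\le\|\Xi\|\to0$, so these graphs converge to $w$.

By Lemma~\ref{lem:matrix}(iv), $\|\Omega(\Xi_B)-\Xi_B\log d\|_2\le C$. By \eqref{eq:quasi} and Lemma~\ref{lem:matrix}(v),
\[
\|\Omega(\bar J_B)\|_2\le\|\bar J_B-P\|_2\log N+\log r+C .
\]
Since $\limsup_N\|\bar J_B-P\|_2\le\varepsilon$ and $\varepsilon$ is arbitrary, the left side is $o(\log N)$. Using \eqref{eq:quasi} once more, we get $\|\Omega(J_B)-\Xi_B\log d\|_2=o(\log N)$. So Theorem~\ref{thm:main} gives, in $L^1$,
\[
S_B(t)=\log d\sum\kappa_{ij}J_{ij}\Xi_{ij}+o(\log N).
\]
Finally, $J_{ij}\Xi_{ij}=N^{-2}\xi^N_{ij}(1-N\bar J_{ij})$, because $\xi^N_{ij}\in\{0,1\}$. Hence
\[
\sum\kappa_{ij}J_{ij}\Xi_{ij}=\int_Qw^J\,(1-w^{\bar J})\,\kappa_t^{w^J}+o(1)\longrightarrow\mathcal E_t(w).
\]
Indeed, the first factor converges weakly, while the other two are bounded and converge in $L^2$.
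\end{proof}

\begin{remark}
Suppose that $(g_0\otimes g_0)A\,\psi_0\otimes\psi_0\ne0$. By Lemma~\ref{lem:kappa}, there is $t_0>0$ such that $\kappa_t^w>0$ everywhere, for all graphons $w$ and all $0<t\le t_0$. For these times, $\EE_\PP[S_B(t)]/\log N$ has the same limit along all sequences converging to $w$ if and only if $w\in\{0,1\}$ almost everywhere on $Q$. Graphons with values in $\{0,1\}$ are called random-free; see \cite{Janson} for their other characterizations.
\end{remark}

\section{Application}\label{sec:app}

We compute the coefficient for the uncontrolled qubit system of \cite[Section 6.1]{AACG}. We add a measurement strength $\Gamma\ge0$, and we replace its mixed initial state by a pure state with the same diagonal:
\[
\tilde H=0,\qquad A=\sigma_z\otimes\sigma_z,\qquad L=\sqrt\Gamma\,\sigma_z,\qquad\psi_0=\tfrac1{\sqrt2}(1,1),\qquad w(u,v)=uv .
\]
The quantity $\tr(\sigma_zm_{s,u})$ stays equal to zero, so $H^w_{s,u}=0$ and $U_s=\exp(\sqrt\Gamma\,Y_s\sigma_z-\Gamma s)$. These propagators commute with $A$. Therefore
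\[
k_t=t\,(g_t\sigma_z\psi_t)\otimes(g'_t\sigma_z\psi'_t),\qquad|g_t\sigma_z\psi_t|^2=1-z_t^2,
\]
where $z_t=\tr(\sigma_z\gamma_t)=\tanh(2\sqrt\Gamma\,Y_t)$. The process $1-z_t^2$ is the Lyapunov function used in \cite{AACG} to prove state reduction. Since $|\varphi_t|^2=e^{-2\Gamma t}\cosh(2\sqrt\Gamma\,Y_t)$, we find
\[
\kappa_t=t^2e^{-4\Gamma t}\Big(\int_{\mathbb R}\frac{e^{-x^2/2}}{\cosh(2\sqrt{\Gamma t}\,x)}\frac{\dd x}{\sqrt{2\pi}}\Big)^2 .
\]
This is positive for all $t>0$. For $b=\frac12$, we have $\int_Quv(1-uv)=\frac3{64}-\frac7{576}=\frac5{144}$. By Theorem~\ref{thm:sampled}, at each fixed time the entropy between the two halves of the Bernoulli graph is
\[
S_B(t)=\frac5{144}\,\kappa_t\log N+O(1)\qquad\text{in }L^1 ,
\]
while its mean is bounded on the weighted graph. Without measurement, $\kappa_t=t^2$. For $\Gamma>0$, we have $\kappa_t\sim\frac{\pi t}{8\Gamma}e^{-4\Gamma t}$ as $t\to\infty$. So state reduction makes the coefficient of $\log N$ decay exponentially, but it does not remove the divergence in $N$ at any positive time.

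\section{Conclusion and perspectives}\label{sec:conc}

For pure product initial states and perfect detection, the entanglement entropy of the conditional state is given, up to $O(N\delta)$, by the cut matrix and by pairs of independent mean-field filters. For dense graphs, the graphon fixes the range $[0,\mathcal E_t(w)]$ of the coefficient of $\log N$. The position within this range depends on small singular values of the adjacency matrix, which the cut norm does not detect.

Several questions remain. For inefficient detection the conditional state is mixed, and we do not know whether a measure of mixed-state entanglement keeps the logarithmic term. Our constants grow with $T$, so the results say nothing about stationary entanglement at fixed $N$. Finally, the error $N\delta$ does not decrease with the size of the cut. A version of Theorem~\ref{thm:main} with a local error would be needed for small subsystems, and for cuts that carry few edges.

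\appendix

\section{Comparison with Gaussian states}\label{sec:appA}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
The proof has four steps.
\begin{enumerate}
\item \textit{Embedding in Fock space:}
Embed the $i$-th copy of $\HH$ in the bosonic Fock space of its $n-1$ modes, with annihilation operators $a_\mu$. The embedding sends $e_{i0}$ to the vacuum, and $e_\mu$ to the state with one boson in mode $\mu$. These local isometries preserve $S_B$. We have $a_\mu\Psi=b_\mu\Psi$ and $a_\mu^\dagger\Psi=b_\mu^\dagger\Psi+a_\mu^\dagger g_i\Psi$, where $g_i=\mathbf 1-|e_{i0}\rangle\langle e_{i0}|$.

Let $F$, $G$ and $G^0$ be the operators with columns $a_\mu\Psi$, $a_\mu^\dagger\Psi$ and $a_\mu^\dagger g_i\Psi$. The commutation relations give
\begin{equation}\label{eq:gram}
\|F\|_2^2=\cN,\qquad G^\dagger G=\mathbf 1+(F^\dagger F)^{\mathsf T}\ge\mathbf 1,\qquad\|G^0\|_2^2\le2n\cN .
\end{equation}
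Put $\tilde E:=F-GK=E+\Psi c^{\mathsf T}-G^0K$. Taking the inner product of \eqref{eq:E} with $\Psi$ shows that $|c|\le\sqrt\cN(1+\|K\|_2)+\|E\|_1$. Hence
\begin{equation}\label{eq:Etilde}
\|\tilde E\|_1\le C(n)\big(1+\cN+\|K\|_2^2+\|E\|_1\big).
\end{equation}
For $V\subset[N]$, let $F_V,G_V,\tilde E_V$ consist of the columns at sites in $V$. Let $\Pi_V$ be the orthogonal projection onto the range of $G_V$, and put $Z_V:=(\mathbf 1-\Pi_V)F_V$.

\item \textit{Gaussian comparison:}
Consider the second moments of the modes in $V$ in the state $\Psi$, without subtracting the means. They form a Gram matrix, so they satisfy the uncertainty relation of a covariance matrix. By Williamson's theorem \cite{EW}, there is a linear canonical transformation of these modes into modes $\hat a_k$ such that
\[
\langle\Psi,\hat a_k^\dagger\hat a_l\Psi\rangle=\zeta_k\mathbf 1_{k=l},\qquad\langle\Psi,\hat a_k\hat a_l\Psi\rangle=0 .
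\]
Let $\varrho_V$ be the product of the thermal states of the $\hat a_k$ with mean occupations $\zeta_k$. It is the centred Gaussian state with the same second moments as $\Psi$. In particular, $\varrho_B$ is a marginal of $\varrho_{[N]}$. Its entropy is $S(\varrho_V)=\sum_kh(\zeta_k)$.

The operator $\log\varrho_V$ is an affine function of the $\hat a_k^\dagger\hat a_k$. (A mode with $\zeta_k=0$ is empty in both states and can be omitted.) So the relative entropy of the reduced state of $\Psi$ with respect to $\varrho_V$ equals $S(\varrho_V)-S_V$. Relative entropy is nonnegative and decreases under partial trace \cite{Lindblad}. Since $S_{[N]}=0$, we obtain, as in \cite{EW,GPB},
\begin{equation}\label{eq:gauss}
0\le S(\varrho_B)-S_B\le S(\varrho_{[N]}).
\end{equation}

\item \textit{Entropy of the Gaussian states:}
We claim that
\begin{equation}\label{eq:Z}
|S(\varrho_V)-\cH(Z_V)|\le4\cN .
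\end{equation}
Write $a_\mu=\sum_k(u_{k\mu}\hat a_k+v_{k\mu}\hat a_k^\dagger)$ with square matrices $u,v$. The commutation relations give
\[
u^\dagger u-v^\dagger v=\mathbf 1,\qquad\hat a_k=\sum_\mu(\bar u_{k\mu}a_\mu-v_{k\mu}a_\mu^\dagger).
\]
Let $\hat F$ and $\hat G$ have columns $\hat a_k\Psi$ and $\hat a_k^\dagger\Psi$, and let $\zeta=\operatorname{diag}(\zeta_k)$. Then $\hat F^\dagger\hat F=\zeta$, $\hat G^\dagger\hat G=\mathbf 1+\zeta$ and $\hat G^\dagger\hat F=0$. In particular, $S(\varrho_V)=\cH(\hat F)$. Moreover,
\[
F_V=\hat Fu+\hat Gv,\qquad G_V=\hat G\bar u+\hat F\bar v,\qquad\hat F=F_Vu^\dagger-G_Vv^{\mathsf T}.
\]
All singular values of $u$ are at least one. So the first identity gives
\[
\cN\ge\|F_V\|_2^2=\|\zeta^{1/2}u\|_2^2+\|(\mathbf 1+\zeta)^{1/2}v\|_2^2\ge\tr\zeta+\|v\|_2^2+\|\zeta^{1/2}v\|_2^2 .
\]
The second identity and $G_V^\dagger G_V\ge\mathbf 1$ give
\[
\|\Pi_V\hat F\|_1\le\|G_V^\dagger\hat F\|_1=\|v^{\mathsf T}\zeta\|_1\le\|\zeta^{1/2}v\|_2\,\|\zeta^{1/2}\|_2\le\cN .
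\]
By the third identity, $(\mathbf 1-\Pi_V)\hat F=Z_Vu^\dagger$. This operator has the same singular values as $Z_V(\mathbf 1+v^\dagger v)^{1/2}$, and
\[
\big\|Z_V\big((\mathbf 1+v^\dagger v)^{1/2}-\mathbf 1\big)\big\|_1\le\|Z_V\|_2\|v\|_2\le\cN .
\]
Two applications of Lemma~\ref{lem:matrix}(i) prove \eqref{eq:Z}.

\item \textit{Conclusion:}
For $V=[N]$ we have $Z_V=(\mathbf 1-\Pi_V)\tilde E$. So \eqref{eq:Z} and Lemma~\ref{lem:matrix}(i) give
\[
S(\varrho_{[N]})\le2\|\tilde E\|_1+4\cN .
\]
For $V=B$, the projection removes the block of $K$ inside $B$:
\[
Z_B=(\mathbf 1-\Pi_B)\tilde E_B+(\mathbf 1-\Pi_B)G_{B^c}K_B^{\mathsf T}.
\]
Let $\Sigma=G_{B^c}^\dagger(\mathbf 1-\Pi_B)G_{B^c}$. By \eqref{eq:gram}, $\langle y,\Sigma y\rangle=\min_x|G_Bx+G_{B^c}y|^2\ge|y|^2$. Thus $\mathbf 1\le\Sigma\le G_{B^c}^\dagger G_{B^c}$, and
\[
\|\Sigma^{1/2}-\mathbf 1\|_2^2\le\tr(\Sigma-\mathbf 1)\le\cN .
\]
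The second term of $Z_B$ has the same singular values as $\Sigma^{1/2}K_B^{\mathsf T}$. Hence
\[
|\cH(Z_B)-\cH(K_B)|\le2\|\tilde E\|_1+2\sqrt\cN\,\|K\|_2 .
\]
Together with \eqref{eq:gauss} and \eqref{eq:Z}, this yields
\[
|S_B-\cH(K_B)|\le4\|\tilde E\|_1+8\cN+2\sqrt\cN\,\|K\|_2 .
\]
The proposition now follows from \eqref{eq:Etilde}.\qedhere
\end{enumerate}
\end{proof}

\section{The commutator estimate}\label{sec:appB}

\begin{proof}[Proof of Lemma~\ref{lem:RW}]
We use the three lines theorem for Schatten norms \cite[Chapter 2]{Simon}. If a matrix function $D(z)$ is analytic and bounded on the closed strip, then
\[
\|D(1)\|_2^2\le\sup_{\Re z=1/2}\|D(z)\|_4\ \sup_{\Re z=3/2}\|D(z)\|_{4/3}.
\]
Applied to $M(z)$, it gives $\|M(1)\|_2^2\le\Lambda^{1/4}\Lambda^{3/4}=\Lambda$. Next, the function
\[
D(z)=\frac{M(z)-M(1)^{[z]}}{z-1}
\]
is entire and bounded on the strip, and $D(1)=M'(1)+\frac12\Omega(M(1))$. On the boundary, $|z-1|\ge\frac12$ and $\|M(1)^{[z]}\|_p^p=\|M(1)\|_2^2\le\Lambda$, where $p=2/\Re z$. So $\|D(z)\|_p\le4\Lambda^{1/p}$ there, and therefore $\|D(1)\|_2\le4\sqrt\Lambda$.
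\end{proof}

\begin{thebibliography}{99}

\bibitem{AACG} H.~Amini, N.~H. Amini, S.~Chalal, and G.~Guo. Graphon quantum filtering systems. Preprint arXiv:2506.12249, 2025.

\bibitem{BG} A.~Barchielli and M.~Gregoratti. \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{EW} J.~Eisert and M.~M. Wolf. Gaussian quantum channels. In \emph{Quantum Information with Continuous Variables of Atoms and Light}, pages 23--42. Imperial College Press, 2007.

\bibitem{GPB} M.~G. Genoni, M.~G.~A. Paris, and K.~Banaszek. Quantifying the non-Gaussian character of a quantum state by quantum relative entropy. \emph{Physical Review A}, 78:060303, 2008.

\bibitem{Guo} G.~Guo. Propagation of chaos for Belavkin equations beyond pure states. Preprint arXiv:2606.29557, 2026.

\bibitem{Janson} S.~Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. New York Journal of Mathematics Monographs 4, 2013.

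\bibitem{Kalton} N.~J. Kalton. Trace-class operators and commutators. \emph{Journal of Functional Analysis}, 86:41--74, 1989.

\bibitem{Kar} S.~Kar. A dynamic central limit theorem for mean-field quantum filtering. Preprint arXiv:2609.13346, 2026.

\bibitem{KK} D.~Kim and T.~Kuwahara. Collectivity limits quantum entanglement. Preprint arXiv:2609.36113, 2026.

\bibitem{Kol21} V.~N. Kolokoltsov. The law of large numbers for quantum stochastic filtering and control of many-particle systems. \emph{Theoretical and Mathematical Physics}, 208:937--957, 2021.

\bibitem{Kol22} V.~N. Kolokoltsov. Quantum mean-field games. \emph{The Annals of Applied Probability}, 32:2254--2288, 2022.

\bibitem{Lerose} A.~Lerose and S.~Pappalardi. Origin of the slow growth of entanglement entropy in long-range interacting spin systems. \emph{Physical Review Research}, 2:012041, 2020.

\bibitem{Li} Z.~Li, A.~Delmonte, X.~Turkeshi, and R.~Fazio. Monitored long-range interacting systems: spin-wave theory for quantum trajectories. Preprint arXiv:2405.12124, 2024.

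\bibitem{Lindblad} G.~Lindblad. Completely positive maps and entropy inequalities. \emph{Communications in Mathematical Physics}, 40:147--151, 1975.

\bibitem{Lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{Matera} J.~M. Matera, R.~Rossignoli, and N.~Canosa. Entanglement and area laws in weakly correlated Gaussian states. Preprint arXiv:1211.0581, 2012.

\bibitem{Pickl} P.~Pickl. A simple derivation of mean field limits for quantum systems. \emph{Letters in Mathematical Physics}, 97:151--164, 2011.

\bibitem{RW} R.~Rochberg and G.~Weiss. Derivatives of analytic families of Banach spaces. \emph{Annals of Mathematics}, 118:315--347, 1983.

\bibitem{Searle} A.~Searle and J.~Tindall. Thermodynamic limit of spin systems on random graphs. \emph{Physical Review Research}, 6:013011, 2024.

\bibitem{Simon} B.~Simon. \emph{Trace Ideals and Their Applications}, second edition. American Mathematical Society, 2005.

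\bibitem{Tindall} J.~Tindall, A.~Searle, A.~Alhajri, and D.~Jaksch. Quantum physics in connected worlds. \emph{Nature Communications}, 13:7445, 2022.

\end{thebibliography}

\end{document}
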